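# The Price of Accuracy in #DNN-Verification: Certified Violation Rates in Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The violation rate of a neural network is the fraction of its inputs that break a safety property. Marzari, Corsi, Cicalese and Farinelli showed that counting these inputs is #P-complete, and gave a randomized confidence interval with no guarantee on its width. We determine the cost of a guaranteed width. For a ReLU network of any depth and input dimension, with $m$ neurons and output tests and encoding length $L$, we deterministically enclose the violation rate within a factor $1+2^{-b}$ in time $2^{O(m+\sqrt{mb})}\mathrm{poly}(L)$. Published approximation schemes, including randomized ones, take time exponential in $b$. Under the Exponential Time Hypothesis, both terms of our exponent are optimal up to constant factors. In particular, for a fixed number of neurons, polynomial time yields $\Theta(\log^2L)$ correct bits.

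## 1 Introduction

A neural controller that fails on one input in a billion is very different from one that fails on half of its inputs. A decision verifier, which already solves an NP-complete problem [Katz et al., 2017], gives the same answer for both. Marzari et al. [2023] therefore introduced *#DNN-Verification*, which asks for the violation rate (VR). They proved the counting problem #P-complete. They also proved that their algorithm `CountingProVe`, with $t$ repetitions and tolerance $\beta$, gives a valid lower bound with probability at least $1-2^{-\beta t}$, and likewise an upper bound. The first theorem does not say at which accuracy hardness begins, and the second does not say how close the bounds are.

Later work gives statistical enumerations of safe regions [Marzari et al., 2024] and sound bounds by branch and bound [Boetius et al., 2025]. Bournez et al. [2026] extend #P-completeness to deep networks of width three. To our knowledge, the best worst-case guarantees for relative error $2^{-b}$ come instead from volume computation. Running the algorithm of Dyer, Frieze and Kannan [1991] on each linear region takes randomized time $2^{O(m+b)}\mathrm{poly}(L)$. For a $d$-dimensional cube cut by $m$ inequalities with nonnegative coefficients, Ando and Kijima [2016] give a deterministic scheme with time about $(d^22^b)^{m+1}$. Gunluk [2026] treats monotone separable convex constraints, and explains why that lattice-counting approach fails for arbitrary signs. Exact computation is #P-hard even for a single inequality [Dyer and Frieze, 1988].

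We strengthen both theorems of Marzari et al. to bounds that meet. Our contributions are the following.

- We present `SmoothCount`, a deterministic algorithm whose interval always contains VR and has relative width $2^{-b}$, however small VR is. It runs in time $2^{O(m+\sqrt{mb})}\mathrm{poly}(L)$ (Theorem 2).
- We prove that, under the Exponential Time Hypothesis (ETH), time $2^{\Omega(\sqrt{mb})}$ is necessary for every fixed $m\ge2$, even for additive error and one hidden layer. The term $m$ is also necessary (Theorem 1).
- We derive consequences for polynomial-time accuracy, for wide networks, and for discretized inputs (Section 5).

## 2 Preliminaries

### 2.1 Networks and Properties

An instance is a tuple $\mathcal R=\langle\mathcal N,\mathcal P,\mathcal Q\rangle$ of rational data with encoding length $L$. Here $\mathcal N$ is a feedforward ReLU network with $d$ inputs. The precondition $\mathcal P$ is a box, which we rescale to $[0,1]^d$. The postcondition $\mathcal Q$ describes the unsafe outputs by a Boolean combination of linear inequalities. A *gate* is a ReLU or an inequality of $\mathcal Q$, and $m$ is the number of gates.

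Running times count bit operations. Constants in $O(\cdot)$ are absolute, and "poly" alone means a fixed polynomial in $L$ and $b$. By the sparsification lemma [Impagliazzo et al., 2001], ETH provides $\gamma_0>0$ such that 3-SAT with $n_0$ variables and $m_0$ clauses cannot be decided in time $O(2^{\gamma_0(n_0+m_0)})$.

### 2.2 Tools from Convex Geometry

A distribution is *isotropic* if it has mean zero and identity covariance. Products and linear images of log-concave distributions are log-concave. We use four published facts, in which $C$ is an absolute constant.

**Fact 1** [Lovász and Vempala, 2007, Section 5]. An isotropic log-concave density $q$ on $\mathbb R^k$ satisfies $q(0)\ge2^{-Ck}$, $q\le2^{Ck}q(0)$, and $|\log_2(q(x)/q(0))|\le Ck|x|$ for $|x|\le1/9$. If $k=1$, then $q\le1$ and $q(0)\ge1/8$.

Treating $|x|\le1/9$ and $|x|>1/9$ separately gives
$$|q(x)-q(0)|\le2^{O(k)}|x|\,q(0)\qquad\text{for all }x.\tag{1}$$
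For $k=1$, the density is unimodal and at most 1, so its total variation is at most 2.

**Fact 2** [Rudelson and Vershynin, 2015, Theorem 1.1]. If independent real variables $Z_j$ have densities at most $K$, and $\sum_jw_jw_j^\top=I_k$, then $\sum_jZ_jw_j$ has density at most $(CK)^k$ almost everywhere.

**Fact 3** (geometric Brascamp–Lieb inequality [Ball, 1989]). If unit vectors $u_j$ and numbers $c_j>0$ satisfy $\sum_jc_ju_ju_j^\top=I_k$, then $\int\prod_jf(u_j\cdot\xi)^{c_j}d\xi\le(\int f)^k$ for every integrable $f\ge0$ on $\mathbb R$.

**Fact 4.** The standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [Šidák, 1967]. A symmetric convex body $K\subset\mathbb R^k$ and its polar satisfy $\mathrm{vol}(K)\,\mathrm{vol}(K^\circ)\le\mathrm{vol}(B_2^k)^2\le(2\pi e/k)^k$ [Santaló, 1949].

The next two lemmas are standard in nature. Appendix B proves them in the form we need.

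**Lemma 1.** *There is an absolute $c\in(0,1)$ such that every isotropic log-concave real variable $Z$, with density $q$, satisfies:*

*(i) $\mathbb Ee^{aZ}\le e^{a^2}$ and $e^{az}q(z)\le2$ for all $z$ and all $|a|\le c$;*

*(ii) $|\mathbb Ee^{\mathrm itZ}|\le(1+t^2)^{-c}$ for all real $t$.*

**Lemma 2.** *Let $\Pi\subseteq[0,1]^s$ be cut out by $N$ rational linear inequalities. Let $\ell$ be a complex affine function with rational coefficients and $\mathrm{Re}\,\ell\le0$ on the cube. Then $\int_\Pi e^{\ell}$ can be computed within $2^{-t}$ in time $2^{O(s+N)}$ times a polynomial in $t$ and the input length.*

## 3 #DNN-Verification with Prescribed Accuracy

### 3.1 Problem Formulation

We work with continuous inputs and return to grids in Section 5.

**Definition 1** (Violation Rate). $VR=\mathrm{vol}\{x\in[0,1]^d:\mathcal Q(\mathcal N(x))\}$.

**Definition 2** (Certified #DNN-Verification Problem).

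**Input:** A tuple $\mathcal R$ and an integer $b\ge1$ in unary.

**Output:** Rationals $\underline v,\overline v$ with $\underline v\le VR\le\overline v\le(1+2^{-b})\,\underline v$.

### 3.2 From Networks to Densities

**Definition 3** (Density Problem).

**Input:** A matrix $A\in\mathbb Q^{k\times n}$ of rank $k$ with nonzero columns $a_i$, and a rational point $x^0\in(0,1)^n$.

**Output:** $f(y)$, where $y=Ax^0$ and $f$ is the density of $AX$ for $X$ uniform on $[0,1]^n$.

This value is well defined, since a log-concave density is continuous in the interior of its support.

**Lemma 3.** *In time $3^m\mathrm{poly}(L)$, one can write VR as a sum of at most $3^m$ terms. Each is 1 or a positive integer times the answer to a Density Problem with $k\le m$. All data have size $\mathrm{poly}(L)$.*

*Proof.* Assign a sign in $\{-,0,+\}$ to the argument of each gate. Once the earlier signs are fixed, each argument is an affine function of $x$ of polynomial size. Thus each sign pattern corresponds to $m$ affine conditions, and the pattern determines whether $\mathcal Q$ holds.

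Keep the patterns where it holds. Delete conditions that are identically true. Discard patterns with an identically false condition or a nonconstant equation, since they have volume zero. What remains is a set $\{x\in[0,1]^d:Bx<y\}$, where $B$ has $k\le m$ nonzero rows. If $k=0$, the volume is 1. Otherwise linear programming either finds a solution in $(0,1)^d$ or shows that the volume is zero.

Choose a positive integer $N$ exceeding every coordinate of $y-Bx$ on the cube, and put $A=[B\mid NI_k]$. Then
$$f(y)=N^{-k}\Pr\big(y-BX\in[0,N]^k\big)=N^{-k}\Pr(BX<y).$$
The solution, together with its slacks divided by $N$, gives $x^0$. Zero columns can be deleted. ∎

### 3.3 Hardness of Accurate Counting

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following properties.*

*(a) Fix any $k\ge1$. Consider networks with one hidden layer of $k$ ReLUs and postcondition $\mathcal N(x)\le0$, so that $m=k+1$. Computing VR within additive error $2^{-b}$ is #P-hard. Under ETH, it cannot be done in time $2^{\gamma\sqrt{kb}}$ times a polynomial in $L$, even one that depends on $k$.*

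*(b) Under ETH, whether $VR>0$ cannot be decided in time $2^{\gamma m}\mathrm{poly}(L)$, even for one hidden layer. The same bound therefore applies to Definition 2 with $b=1$.*

The new assertion is the time bound in (a). Its proof recovers the number of solutions of a formula of size $n$ from violation rates known to only $O(n^2/k)$ bits. Part (b) adapts the reduction of Katz et al. Both proofs are in Appendix A.

## 4 SmoothCount for Approximate Count

**Theorem 2.** *`SmoothCount` solves the Certified #DNN-Verification Problem deterministically in time $2^{O(m+\sqrt{mb})}\mathrm{poly}(L)$.*

Fourier inversion of a density is expensive when a few inputs dominate some direction, because the transform then decays slowly. We write the law of each such input as a smoothed law plus a small signed defect, and branch on the two parts. Few inputs can be dominant simultaneously, so a branch contains few smoothed inputs. A branch with many defects is negligible. At the remaining leaves, a short Fourier sum suffices.

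> **Algorithm 1:** `SmoothCount`
>
> 1. **for** each Density Problem given by Lemma 3 **do**
> 2. &emsp;Reweight the inputs so that the target point is near the mean (Lemma 4).
> 3. &emsp;Branch on dominant inputs and discard branches with many defects (Lemma 5).
> 4. &emsp;In each remaining term, replace a density by a trigonometric sum (Lemma 7).
> 5. &emsp;Integrate this sum over the inputs set aside in that term (Lemma 2).
> 6. Add the results and **return** the interval given by the error bound.

The reweighting is the maximum-entropy method of Barvinok and Hartigan [2010], which Barvinok and Rudelson [2021] combined with bounds on log-concave densities. Applying Fact 3 to a Fourier transform is Ball's idea. The branching resembles the critical-index method for threshold functions [Servedio, 2007], and the lattice in Lemma 7 is that of Korobov [1959].

### 4.1 A Provable Reduction to Additive Error

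Fix a Density Problem and write $\zeta(\theta)=\int_0^1e^{\theta x}dx$. For $\lambda\in\mathbb R^k$, put $\theta_i=\lambda\cdot a_i$. In this section the $X_i$ are independent, with densities $e^{\theta_ix}/\zeta(\theta_i)$ on $[0,1]$ and variances $\sigma_i^2$. Define
$$\Sigma=\sum_i\sigma_i^2a_ia_i^\top,\qquad Y_i=\frac{X_i-\mathbb EX_i}{\sigma_i},\qquad v_i=\sigma_i\Sigma^{-1/2}a_i.$$
The $Y_i$ are isotropic and log-concave, and $\sum_iv_iv_i^\top=I$.

Let $b'=b+C_0k$ for a large constant $C_0$, and let $\delta=2^{-b'}$. Let $J$ be the density at 0 of $\delta G+\sum_iY_iv_i$, where $G$ is an independent standard Gaussian vector.

**Lemma 4.** *In polynomial time one can find a rational $\lambda$ and a number $\alpha>0$ such that $|\hat J-J|\le\delta$ implies $|\alpha\hat J-f(y)|\le2^{-b}f(y)$. Moreover, $|\theta_i|$, $\sigma_i^{-1}$ and $\|\Sigma^{-1}\|$ are at most $2^{\mathrm{poly}(L)}$.*

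*Proof.* The function $g(\lambda)=\sum_i\ln\zeta(\theta_i)-\lambda\cdot y$ is convex, with gradient $\mathbb E[AX]-y$ and Hessian $\Sigma\preceq AA^\top$. We have
$$\zeta(\theta)\ge e^{\max(\theta,0)}/(1+|\theta|).\tag{2}$$
With $r=\min_i\min(x_i^0,1-x_i^0)$, this gives
$$g(\lambda)\ge\sum_i\big(r|\theta_i|-\ln(1+|\theta_i|)\big)\ge n\ln r.$$
Since $g(0)=0$ and $A$ has rank $k$, the minimum of $g$ lies in a ball of radius $2^{\mathrm{poly}(L)}$.

By (2), the density of $X_i$ is at most $1+|\theta_i|$, so $\sigma_i^2\ge(1+|\theta_i|)^{-2}/12$. This proves the stated size bounds throughout the ball.

The ellipsoid method [Grötschel et al., 1988] finds a point of the ball with $g(\lambda)\le\min g+2^{-t}$ in time $\mathrm{poly}(L,t)$. The Hessian bound then gives $|\nabla g(\lambda)|^2\le2\|A\|^22^{-t}$. A polynomial $t$ therefore ensures that $x^*=-\Sigma^{-1/2}\nabla g(\lambda)$ has length at most $\delta$.

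Let $q_0$ be the density of $\sum_iY_iv_i$. The reweighted density of $AX$ at $y$ is $e^{-g(\lambda)}f(y)$, so
$$f(y)=e^{g(\lambda)}(\det\Sigma)^{-1/2}q_0(x^*).$$
Let $\alpha$ approximate the prefactor within relative error $\delta$. Since $J=\mathbb Eq_0(\delta G)$, Fact 1 and (1) show that $q_0(x^*)$, $J$ and $\hat J$ all equal $q_0(0)$ up to relative error $2^{O(k)}\delta$. A large $C_0$ finishes the proof. ∎

We now fix
$$\tau=3+\lceil\sqrt{b'/k}\rceil,\qquad\kappa=c/\tau,\qquad s=2k\tau,\qquad p=2^{-C_1\tau},$$
where the constant $C_1$ is chosen in Lemma 5. Then $\tau\ge4$, $\delta\ge2^{-k\tau^2}$ and $k\tau=O(k+\sqrt{kb})$. It remains to compute $J$ within $\delta$ in time $2^{O(k\tau)}\mathrm{poly}$.

*Precision.* Every matrix inverted below has its eigenvalues between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The means, variances and characteristic functions of the $X_i$ have elementary formulas, which we evaluate after cancelling $e^{\max(\theta_i,0)}$. Hence all real data can be computed to polynomially many bits in polynomial time. Every comparison of real numbers will have slack.

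### 4.2 A Provable Decomposition

For $D\subseteq[n]$, define
$$\Sigma_D=\delta^2I+\sum_{i\notin D}v_iv_i^\top,\qquad\mathrm{lev}_D(i)=v_i^\top\Sigma_D^{-1}v_i.$$
The *leverage* $\mathrm{lev}_D(i)$ is nondecreasing in $D$. Taking a trace gives
$$\sum_{i\notin D}\mathrm{lev}_D(i)\le k.\tag{3}$$
Call a pair $(H,S)$ of disjoint subsets of $[n]$ *regular* if $|H|\le s$ and $\mathrm{lev}_H(i)\le\kappa$ for all $i\notin H\cup S$. With further independent standard Gaussians $G_i$, let $J_S$ be the density at 0 of
$$T_S=\delta G+\sum_iY_iv_i+p\sum_{i\in S}G_iv_i.$$

**Lemma 5.** *In time $2^{O(k\tau)}\mathrm{poly}$ one can list $2^{O(k\tau)}$ regular pairs $(H,S)$, with signs, such that $|J-\sum\pm J_S|\le\delta/2$.*

*Proof.* Let $\mu_i$ and $\tilde\mu_i$ be the densities of $Y_i$ and $Y_i+pG_i$, and let $\nu_i=\mu_i-\tilde\mu_i$. Since $\mu_i$ is at most 1 and has total variation at most 2,
$$\|\nu_i\|_\infty\le1,\qquad\|\nu_i\|_1\le2p\,\mathbb E|G_i|\le2p.$$
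For disjoint sets $S,D$, put
$$J(S,D)=\int\phi_\delta\Big(\sum_iz_iv_i\Big)\prod_{i\in S}\tilde\mu_i(z_i)\prod_{i\in D}\nu_i(z_i)\prod_{i\notin S\cup D}\mu_i(z_i)\,dz,$$
where $\phi_\delta$ is the density of $\delta G$. Then $J=J(\emptyset,\emptyset)$, and for $i\notin S\cup D$,
$$J(S,D)=J(S\cup\{i\},D)+J(S,D\cup\{i\}).\tag{4}$$

Grow a binary tree from $(\emptyset,\emptyset)$. A node with $|D|=s$ is a *discarded* leaf. At any other node, estimate the leverages of the indices outside $S\cup D$. Either we find an index with $\mathrm{lev}_D(i)\ge\kappa/2$ and branch by (4), or we certify that all are at most $\kappa$ and declare a *retained* leaf.

*Size of the tree.* Leverages never decrease along a branch. Hence every $i\in S$ still has leverage at least $\kappa/2$, and (3) gives $|S|\le2k/\kappa$. The depth is therefore at most $2k/\kappa+s=O(k\tau)$, independently of $C_1$.

*Discarded leaves.* Adding a multiple of $\mathbf 1_{[0,1]}$ to $|\nu_i|/(2p)$ produces a probability density bounded by $1/p$. By Fact 2, each discarded leaf satisfies
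$$|J(S,D)|\le(2p)^s(C/p)^k\le2^{O(k\tau)}p^{k\tau}.$$
Their total is at most $2^{O(k\tau)-C_1k\tau^2}$, which is at most $\delta/2$ for large $C_1$.

*Retained leaves.* Expanding $\nu_i=\mu_i-\tilde\mu_i$ gives
$$J(S,D)=\sum_{H\subseteq D}(-1)^{|D\setminus H|}J_{S\cup(D\setminus H)}.$$
There are at most $2^s$ terms. Each pair $(H,S\cup(D\setminus H))$ is regular, because $\mathrm{lev}_H\le\mathrm{lev}_D$. ∎

### 4.3 A Short Fourier Sum for Each Term

Fix a regular pair. Set aside the inputs in $H$ and normalize the rest:
$$V_0=T_S-\sum_{i\in H}Y_iv_i,\qquad M=\mathrm{Cov}(V_0)^{-1/2},\qquad V=MV_0.$$
Group each $Y_i$, $i\in S$, with its Gaussian $pG_i$, and standardize. Then $V=\sum_jZ_jw_j$, where the $Z_j$ are independent, isotropic and log-concave, and $\sum_jw_jw_j^\top=I$. Since $\mathrm{Cov}(V_0)\succeq\Sigma_H$, regularity shows that each $j$ satisfies
$$|w_j|^2\le\kappa\qquad\text{or}\qquad|\mathbb Ee^{\mathrm itZ_j}|\le e^{-p^2t^2/4}\ \text{ for all }t.\tag{5}$$
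The second case covers the coordinates of $G$ and the indices in $S$. Let $q$ be the continuous density of $V$, and let $\Phi(\xi)=\mathbb Ee^{2\pi\mathrm i\xi\cdot V}$.

**Definition 4** (Envelope). An *envelope* is a function $W:\mathbb R^k\to(0,1]$ such that:

- $W(0)=1$, and $W$ is nonincreasing along rays from 0;
- $\ln W$ is computable in polynomial time and is $k$-Lipschitz for $\|\cdot\|_\infty$;
- $\int W\le2^{O(k\tau)}$.

**Lemma 6.** *There are envelopes $W_1,W_2$ with $q\le2^{O(k)}W_1^\tau$ and $|\Phi|\le W_2^\tau$.*

*Proof.* For the density, put
$$K=\{\eta:\|\eta\|_\infty\le c,\ |w_j\cdot\eta|\le c\text{ for all }j\},\qquad h_K(x)=\max_{\eta\in K}\eta\cdot x,\qquad W_1=e^{-h_K/\tau}.$$
Fix $\eta\in K$ and reweight by $e^{\eta\cdot V}$. The $Z_j$ remain independent. Their densities are at most 2, by Lemma 1(i) and $\mathbb Ee^{aZ_j}\ge1$. The normalizing constant is at most $e^{|\eta|^2}\le e^k$. Fact 2 now gives $e^{\eta\cdot x}q(x)\le2^{O(k)}$. Maximizing over $\eta$ proves the bound on $q$.

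For a standard Gaussian $G_1$ and $0<a\le1$, we have $\Pr(|G_1|\le1/a)\ge\max(1-a^2,\frac12)\ge4^{-a^2}$. Since $|w_j|\le1$ and $\sum_j|w_j|^2=k$, Fact 4 shows that $K/c$ has Gaussian measure at least $8^{-k}$. Hence $\mathrm{vol}(K)\ge(c/8)^k$. By Fact 4 again,
$$\int W_1=\tau^kk!\,\mathrm{vol}(K^\circ)\le\tau^k2^{O(k)}.$$
The function $h_K$ is a norm bounded by $\|\cdot\|_1$. It can be computed by linear programming with rounded data, since $K$ lies in $[-1,1]^k$ and contains the ball of radius $c$. Thus $W_1$ is an envelope.

For the transform, put $c_j=|w_j|^2$, $u_j=w_j/|w_j|$ and $\rho^2=\min(\kappa,p^2/(4\tau))$. Define
$$W_2(\xi)=\prod_j\big(1+\rho^2(u_j\cdot\xi)^2\big)^{-c_j}.$$
Write $x=(u_j\cdot\xi)^2$. In the first case of (5), Lemma 1(ii) and concavity of the logarithm give
$$|\mathbb Ee^{\mathrm i(w_j\cdot\xi)Z_j}|\le(1+c_jx)^{-c}\le(1+\kappa x)^{-cc_j/\kappa}\le(1+\rho^2x)^{-\tau c_j}.$$
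In the second case, $e^{-p^2c_jx/4}$ obeys the same final bound. Hence $|\Phi(\xi)|\le W_2(2\pi\xi)^\tau\le W_2(\xi)^\tau$.

Fact 3 gives $\int W_2\le(\pi/\rho)^k=2^{O(k\tau)}$. A displacement $\eta$ changes $\ln W_2$ by at most $\sum_jc_j|u_j\cdot\eta|\le\sqrt k\,|\eta|\le k\|\eta\|_\infty$. The remaining properties are clear from the formula. ∎

For $z\in\mathbb Z^k$, let $\square_z=z+[0,1)^k$. We measure errors in the norm $\|F\|_*=\sum_z\sup_{\square_z}|F|$.

**Lemma 7.** *For every $t\ge1$, in time $2^{O(t+k\tau)}\mathrm{poly}$ one can find an integer $P$ and finite sets $\mathcal B\subset\mathbb Z^k$ and $\Xi\subset\mathbb Q^k$, of size $2^{O(t+k\tau)}$, such that*
$$\tilde q(x)=\frac1P\sum_{z\in\mathcal B}\sum_{\xi\in\Xi}\Phi(\xi)\,e^{-2\pi\mathrm i\xi\cdot x}\,\mathbf 1_{\square_z}(x)$$
*satisfies $\|q-\tilde q\|_*\le2^{-t(\tau-2)+O(k\tau)}$.*

*Proof.* Every envelope satisfies $\|W\|_*\le e^k\int W=2^{O(k\tau)}$. Search $\mathbb Z^k$ from 0, examining the $3^k-1$ neighbours of each accepted point. Accept $z$ if $W(z)\ge e^{-k}2^{-t}$, reject it if $W(z)<e^{-k-1}2^{-t}$, and do either in between. At most $2^{t+O(k\tau)}$ points are accepted.

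If $W(x)\ge2^{-t}$, then the same holds on the segment from 0 to $x$. The search therefore reaches and accepts every $z$ whose cube meets this segment. Consequently,
$$\sum_{z\text{ not accepted}}\ \sup_{\square_z}W^\tau\le2^{-t(\tau-1)}\|W\|_*.$$
Let $\mathcal B$ and $\mathcal B'$ be the accepted sets for $W_1$ and $W_2$. With $\varepsilon=2^{-t(\tau-1)+O(k\tau)}$, Lemma 6 gives
$$\sum_{z\notin\mathcal B}\sup_{\square_z}q\le\varepsilon,\qquad\sum_{z\notin\mathcal B'}\sup_{\square_z}|\Phi|\le\varepsilon.\tag{6}$$

Let $P$ be the least prime above $2k|\mathcal B|^2$. The set $\mathcal B$ is connected, so its points remain distinct modulo $P$. Choose $a\in\{0,\dots,P-1\}$ such that, for $\omega=(1,a,\dots,a^{k-1})$, the residues $\omega\cdot z$ with $z\in\mathcal B$ are distinct. Each pair of points excludes at most $k-1$ values of $a$, so exhaustive search succeeds.

The lattice $\Lambda=\{z\in\mathbb Z^k:\omega\cdot z\equiv0\bmod P\}$ has index $P$. Its dual $\Lambda^*=\mathbb Z^k+\mathbb Z\omega/P$ has exactly $P$ points in each $\square_z$. Let $\Xi$ consist of those in the cubes indexed by $\mathcal B'$. Poisson summation gives
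$$\sum_{l\in\Lambda}q(x+l)=\frac1P\sum_{\xi\in\Lambda^*}\Phi(\xi)e^{-2\pi\mathrm i\xi\cdot x}.$$
This holds pointwise, because $q$ is continuous and $\|q\|_*$ and $\|\Phi\|_*$ are finite.

Let $x\in\square_z$ with $z\in\mathcal B$. By the choice of $\omega$, we have $z+l\notin\mathcal B$ for every nonzero $l\in\Lambda$. By (6), the left side is within $\varepsilon$ of $q(x)$, and the right side is within $\varepsilon$ of $\tilde q(x)$. The cubes outside $\mathcal B$ contribute at most $\varepsilon$ in total. Thus $\|q-\tilde q\|_*\le(2|\mathcal B|+1)\varepsilon$. ∎

### 4.4 A Provable Interval and Its Cost

*Proof of Theorem 2.* For a regular pair, put $U=-M\sum_{i\in H}Y_iv_i$. Then $U$ is independent of $V$, and
$$J_S=\det M\cdot\mathbb E\,q(U).$$
We have $\delta^2I\preceq\mathrm{Cov}(V_0)\preceq3I$. Hence $\det M\le\delta^{-k}$, and the Gaussian summand $\delta MG$ makes $q$ Lipschitz with constant $2^{\mathrm{poly}}$. We may therefore replace $U$ by a rational affine function $U'$ of $(X_i)_{i\in H}$, with $|U-U'|\le1$, at any desired cost $2^{-\mathrm{poly}}$ in $J_S$.

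*Error.* The factor $\det M$ may be large, but $U'$ is then spread out accordingly. By Fact 2, $\sum_iY_iv_i$ has density at most $C^k$, and hence so does $T_S$. Thus $V-U=MT_S$ has density at most $C^k/\det M$.

The event $|V|\le2\sqrt k$ has probability at least $3/4$ and is independent of $U'$. Together with $U'\in\square_z$, it places $V-U$ in a fixed ball of radius $4\sqrt k$, whose volume is $2^{O(k)}$. Therefore $\det M\cdot\Pr(U'\in\square_z)\le2^{O(k)}$ for every $z$, and
$$\det M\cdot\big|\mathbb E(q-\tilde q)(U')\big|\le2^{O(k)}\|q-\tilde q\|_*.$$
Take $t=C_2k\tau$ in Lemma 7. Since $\tau-2\ge\tau/2$, the errors over all pairs of Lemma 5 total at most $2^{O(k\tau)-C_2k\tau^2/2}$. This is at most $\delta/4$ for a large constant $C_2$.

*Time.* The expectation $\mathbb E\tilde q(U')$ is a linear combination of $2^{O(k\tau)}$ quantities
$$\mathbb E\big[e^{-2\pi\mathrm i\xi\cdot U'}\mathbf 1_{\square_z}(U')\big].$$
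Each is an exponential integral over a cube of dimension at most $s$, cut by $2k$ rational inequalities. By (2), it has the form required in Lemma 2 after we extract a factor at most $\prod_{i\in H}(1+|\theta_i|)$ and round the phase. Polynomially many bits keep the total rounding error below $\delta/4$. Together with Lemma 5, this computes $J$ within $\delta$ in time
$$2^{O(k\tau)}\mathrm{poly}(L,b)=2^{O(k+\sqrt{kb})}\mathrm{poly}(L).$$

*The interval.* Run this procedure, with $b+2$ in place of $b$, on every term of Lemma 3. The terms are nonnegative, so by Lemma 4 the sum $\hat v$ has relative error at most $\varepsilon=2^{-b-2}$. Return $[\hat v/(1+\varepsilon),\,\hat v/(1-\varepsilon)]$. This interval contains VR, and $(1+\varepsilon)/(1-\varepsilon)\le1+2^{-b}$. ∎

## 5 Consequences

**Corollary 1** (Accuracy in polynomial time). *Fix a bound $m\ge2$ on the number of gates. Relative accuracy of $O(\log^2L)$ bits is achievable in polynomial time. Under ETH, even additive accuracy of $\omega(\log^2L)$ bits is not.*

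*Proof.* The first claim follows from Theorem 2. Suppose that time $L^a$ yields $\omega(\log^2L)$ bits. Pad a one-neuron instance with unused inputs to length $\Theta(L+2^{\gamma\sqrt b/a})$. For large $b$, this yields $b$ bits in time $2^{\gamma\sqrt b}\mathrm{poly}(L)$, contrary to Theorem 1(a). ∎

**Corollary 2** (Wide networks). *If there are $\ell\ge1$ hidden layers and the first weight matrix has rank $k\ge1$, the problem can be solved in time $(m+1)^{O(k\ell)}2^{O(\sqrt{kb})}\mathrm{poly}(L)$.*

*Proof.* The network factors through a linear surjection onto $\mathbb R^k$. Cut a box containing the image of the cube by the gates, one layer at a time, ending with $\mathcal Q$. Each round splits a piece into at most $(m+1)^k$ pieces. A final piece has at most $m+2k\le3m$ facets. Subdividing it at rational relative interior points of its faces gives at most $(3m)^k$ simplices. The preimage of each violating simplex is the cube cut by $k+1$ inequalities, so Lemma 3 and Section 4 apply to it with $k+1$ in place of $m$. ∎

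**Corollary 3** (Discretization). *Let $VR_N$ be the violation rate on the grid with $N$ equally spaced values per input, with $N$ given in binary. If $N\ge d\,3^m2^{b+2}$, then $VR_N$ can be computed within additive error $2^{-b}$ in the time of Theorem 2. Theorem 1(a) also holds for $VR_N$.*

*Proof.* The inputs with a given sign pattern form a convex set, which meets each axis-parallel line in an interval. Discretizing one coordinate therefore changes its probability by at most $2/N$. Hence $|VR_N-VR|\le2d\,3^m/N$, which transfers both bounds. ∎

The relative guarantee cannot extend to all grids unless P = NP. On $\{0,1\}^d$, two ReLUs compute $|a\cdot x-t|$, so detecting a violation solves Subset Sum.

## 6 Discussion

Under ETH, the cost of $b$ certified bits of a violation rate is exponential in $\sqrt b$, and this cost can be attained without randomness. Each term of the exponent $m+\sqrt{mb}$ is necessary in the sense of Theorem 1. We do not claim a matching lower bound for every joint growth rate of $m$ and $b$. The results concern worst-case complexity: the constants are large, and we have not implemented the algorithm. The best dependence on additive accuracy for coarse grids is a natural next question.

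# Appendix: Supplementary Material

## A Both Terms of the Exponent Are Necessary

*Proof of Theorem 1(a).* Fix $k$, and let $\varphi$ be a 3-CNF with $n_0$ variables and $m_0$ clauses.

*Encoding by $k$ equations.* For each clause, introduce two bits $s,s'$ and the equation
$$(\text{sum of its literals})+s+2s'=4.$$
This has exactly one solution $(s,s')$ if the clause is true, and none otherwise. Give each variable and each new bit $z$ a complement $\bar z$, with the equation $z+\bar z=1$. There are now $n=2n_0+4m_0$ unknowns and at most $n$ equations. On Boolean vectors, all left sides lie in $\{0,\dots,6\}$.

Split the equations into $k$ groups of size at most $\lceil n/k\rceil$, and read each group as the digits of one equation in base 8. We obtain a system $Av=t$ with $k$ rows and integer entries in $[0,8^{\lceil n/k\rceil})$. Its Boolean solutions correspond bijectively to the satisfying assignments of $\varphi$, and each has exactly $n/2$ ones. We may assume that $n$ is large in terms of $k$. The columns then satisfy
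$$\prod_i\|a_i\|_1\le2^{3n^2/k}\,n^{O(n)}.\tag{7}$$

*The network.* Put $r=2n+1$. For $y\in\mathbb Q^k$, use inputs $x\in[0,1]^n$ and $u\in[0,1]^{k\times r}$, and define
$$\mathcal N_y(x,u)=\sum_{j=1}^k\mathrm{ReLU}\Big((Ax)_j+\frac1r\sum_{l=1}^ru_{jl}-y_j\Big).$$
Let $\Psi$ be the distribution function of the mean of $r$ independent uniform variables on $[0,1]$. The violation rate for the postcondition $\mathcal N_y\le0$ is
$$F(y)=\int_{[0,1]^n}\prod_j\Psi\big(y_j-(Ax)_j\big)\,dx.$$
The function $\Psi$ is $C^{2n}$. Each differentiation turns one convolution with a uniform law on $[0,1/r]$ into $r$ times a difference, so $|\Psi^{(j)}|\le(2r)^j$ for $j\le2n$. The same bound holds for every partial derivative of $F$ of order $j$.

*A derivative that counts solutions.* Let $\mathcal D=\prod_i(a_i\cdot\nabla)$. We use the box-spline identity $(a\cdot\nabla)\int_0^1g(y-xa)\,dx=g(y)-g(y-a)$ [de Boor et al., 1993]. Applying it $n$ times gives
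$$\mathcal DF(y)=\sum_{v\in\{0,1\}^n}(-1)^{|v|}\prod_j\Psi\big(y_j-(Av)_j\big),$$
where $|v|$ is the number of ones in $v$. For an integer $z$, the difference $\Psi(z+1)-\Psi(z)$ is 1 if $z=0$ and is 0 otherwise. Hence
$$\sum_{e\in\{0,1\}^k}(-1)^{k-|e|}\,\mathcal DF(t+e)=(-1)^{n/2}\,\#\varphi.\tag{8}$$

*Recovering the derivative from few bits.* Put $h=2^{-\lceil4n/k\rceil}$ and $b=2n\lceil4n/k\rceil$. Then $2^{-b}=h^{2n}$ and $b\le9n^2/k$. Fix $y=t+e$. Query $F(y+hz)$ within $2^{-b}$ at every $z\in\{0,\dots,2n\}^k$. Let $I(z)$ interpolate the answers, with degree at most $2n$ in each variable.

Let $T(z)$ be the Taylor polynomial of $F(y+hz)$ at 0, of total degree $2n-1$. Then $\mathcal DT(0)=h^n\mathcal DF(y)$. By Taylor's theorem, at every node
$$|I(z)-T(z)|\le h^{2n}+(2r\cdot2nkh)^{2n}\le n^{O(n)}h^{2n}.$$
The polynomial $I-T$ equals its own interpolant. Each univariate Lagrange polynomial on $\{0,\dots,2n\}$ has coefficients at most $(2n+1)!$ in absolute value. Thus every partial derivative of $I-T$ of order $n$ at 0 is at most $n^{O(kn)}h^{2n}$ in absolute value. By (7),
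$$\big|h^{-n}\mathcal DI(0)-\mathcal DF(y)\big|\le n^{O(kn)}\,h^n\,2^{3n^2/k}\le2^{-n^2/k+O(kn\log n)}.$$
For large $n$ this is below $2^{-k-1}$, so rounding in (8) gives $\#\varphi$ exactly.

For fixed $k$, the reduction takes polynomial time and makes $2^k(2n+1)^k$ queries. This proves #P-hardness. Moreover, $\sqrt{kb}\le3n\le12(n_0+m_0)$. With $\gamma=\gamma_0/13$, an algorithm as in (a) would contradict ETH. ∎

*Proof of Theorem 1(b).* We may assume that each clause has distinct variables. Read a literal as $x_i$ or $1-x_i$, and put
$$\mathcal N(x)=\sum_i\min(x_i,1-x_i)+\sum_{\text{clauses}}\mathrm{ReLU}(1-\text{sum of its literals}).$$
On $[0,1]$ we have $\min(x,1-x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(2x-1)$. With postcondition $\mathcal N(x)<1$, this is one hidden layer and $m=2n_0+m_0+1$.

A satisfying assignment has $\mathcal N=0$, so $VR>0$ by continuity. If $\varphi$ is unsatisfiable, round any $x$ to a nearest Boolean vector and take a clause that it falsifies. The literals of this clause have values $\min(x_i,1-x_i)$. If their sum is $a$, then $\mathcal N(x)\ge a+\mathrm{ReLU}(1-a)\ge1$. Hence $VR=0$, and the claim follows from ETH. ∎

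## B Proofs of the Auxiliary Lemmas

*Proof of Lemma 1.* We have $q(\pm16)\le q(0)/2$. Otherwise log-concavity and $q(0)\ge1/8$ would give $q>1/16$ on an interval of length 16. Log-concavity and $q\le1$ now give $q(z)\le2^{1-|z|/16}$ for all $z$. Hence
$$\mathbb Ee^{aZ}=1+a^2/2+O(|a|^3)$$
uniformly for complex $|a|\le1/32$. These two estimates prove (i). The second also gives $|\mathbb Ee^{\mathrm itZ}|\le e^{-t^2/4}$ for $|t|\le t_0$, with an absolute $t_0\in(0,1)$.

For $|t|\ge4$, the bound on total variation gives $|\mathbb Ee^{\mathrm itZ}|\le2/|t|\le(1+t^2)^{-1/5}$.

Finally, let $t_0\le|t|\le4$ and fix a phase $\beta$. The points $z\in[-2,2]$ for which $tz-\beta$ is within $t_0/32$ of $2\pi\mathbb Z$ form at most four intervals, each of length at most $1/16$. Since $q\le1$ and $\Pr(|Z|\le2)\ge3/4$,
$$\mathbb E\cos(tZ-\beta)\le\tfrac12\big(1+\cos(t_0/32)\big)<1.$$
The three ranges together give (ii) for small $c$. ∎

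*Proof of Lemma 2.* We use the recursion over faces of Lasserre [1983] and Barvinok [1993]. Evaluate and remove constant inequalities. Making the others non-strict changes $\Pi$ by a null set. If $\Pi$ is not full-dimensional, return 0. Otherwise list its at most $2^{2s+N}$ faces by linear programming.

For a face $F$, let $I_F$ be the integral of $e^\ell$ with respect to Euclidean measure on $F$. At a vertex, this is a value of $e^\ell$, of modulus at most 1. For other faces, let $F'$ range over the facets of $F$, with outer unit normals $n_{F'}$ inside the affine hull of $F$.

If $\ell$ is not constant on $F$, choose a rational direction $u$ along $F$, of polynomial size, with $\partial_u\ell\ne0$. The divergence theorem gives
$$I_F=\frac1{\partial_u\ell}\sum_{F'}(u\cdot n_{F'})\,I_{F'}.$$
If $\ell$ is constant on $F$, choose a vertex $x_F$ of $F$. Decomposing $F$ into pyramids gives
$$I_F=\frac1{\dim F}\sum_{F'}\mathrm{dist}(x_F,\mathrm{aff}\,F')\,I_{F'}.$$

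Compute each $I_F$ once, in order of dimension. All coefficients are efficiently computable and have modulus at most exponential in a polynomial of the input length. The recursion has depth at most $s$, and each sum has at most $2s+N$ terms. Polynomially many working bits therefore suffice. ∎
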